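# A sharp log log n law for sharing random overloads in bounded-degree networks of current-limited buck converters

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how strong the lines of a network of $n$ buck converters must be if the network is to support its overloaded members. The converters have a common current limit and voltage band, and feed independent, identically distributed, bounded constant power loads. Suppose that a converter can supply the mean load at every voltage in the band, and the largest load at none. We prove that, with at most $\Delta\ge3$ lines per node, the critical line conductance is asymptotic to
$$\frac{\ln\ln n}{(\Delta-2)\ln(\Delta-1)\,\Theta},$$
where $\Theta$ is an explicit resistance. Below this value, on any topology fixed in advance, every controller violates a constraint with probability tending to one. Above it, a random $\Delta$-regular network has an admissible equilibrium with probability tending to one. Planar networks of bounded degree need exponentially more. When the mean power reserve $\rho$ lies between order $n^{-1/5}$ and a suitable constant, they need conductance of order $\rho^{-2}\ln n$, and the square grid attains this order. For arbitrary graphs, we bound the failure probability from both sides by means of a single resistance profile.

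## 1. Introduction

One reason for connecting DC sources into a network is that they can pool their capacity. A converter then need not be rated for the peak of its own load, since the shortfall can be imported. Imported current causes voltage drops, however, so pooling competes with voltage regulation.

Baldivieso-Monasterios, Sadabadi and Konstantopoulos (2021) treat both objectives for meshed networks of buck converters. Their primary layer limits each converter current. Their distributed predictive layer keeps the voltages near a nominal value and is designed to work without a weak coupling assumption. In their six-node study, some loads exceed the local rated power while total demand stays below the total rating. Their guarantees presuppose feasible local optimisation problems. This leaves open how far such guarantees can be extended to large networks, by their controller or any other.

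Existing feasibility conditions for constant power loads are mostly deterministic. They involve the spectrum or the inverse of a conductance matrix (Simpson-Porco et al., 2015, 2016), or the total load and line resistance (Belk et al., 2016). Andreasson et al. (2016) study how the $\mathcal H_2$ performance of given linear voltage controllers scales with network size. Nesti et al. (2018) use large deviations to study line overloads in a fixed linearised grid. These results do not identify the conductance needed when every source can saturate and every voltage must stay in a band.

The closest mathematical work concerns the divisible sandpile (Levine and Peres, 2009), in which each site passes its excess mass to its neighbours. For constant current loads, the voltage drop in our problem is a multiple of the sandpile odometer. Random masses are studied at critical density by Levine et al. (2016), on infinite graphs by Bou-Rabee et al. (2026), and quantitatively on lattices by Bou-Rabee and Panagiotis (2026). A $\log\log n$ scale on expanders also appears in a different allocation process (Bogdan et al., 2013). Our problem concerns the worst node of a finite network, optimises over the topology, and has loads that draw more current as the voltage falls.

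In this paper, we obtain lower bounds that hold for every controller, together with networks that match them. For independent, identically distributed loads that are held constant, the contributions are as follows.

i) For every connected network, we bound the failure probability above and below in terms of the resistance of small clusters (Theorem 1).

ii) For planar networks of bounded degree, we show that conductance of order $\rho^{-2}\ln n$ is necessary, and that it is sufficient on the square grid, over a polynomial range of reserves $\rho$ (Theorem 2).

iii) For a fixed reserve, we find the optimal conductance over all networks of degree at most $\Delta$, including its leading constant (Theorem 3). In particular, no size-independent guarantee is possible at bounded degree.

The negative results cover centralised controllers that know all loads and may choose the initial state. The positive results give an admissible equilibrium. We do not claim that a particular predictive controller converges to it.

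***Notation:*** Inequalities, quotients and positive parts $(\cdot)_+$ of vectors are taken entrywise, and scalars are identified with constant vectors. The Euclidean norm is $|\cdot|$, the $i$th unit vector is $e_i$, and $\mathbf 1_S$ is the indicator of $S$. The letter $K$ denotes positive constants that do not depend on $n$ and may change between occurrences. We use the inequality of McDiarmid (1989): if $X$ is a function of independent variables, and changing the $j$th variable changes $X$ by at most $d_j$, then
$$\Pr(X-\mathbb EX\ge s)\le\exp\Big(-2s^2\Big/\sum\nolimits_jd_j^2\Big),\qquad s\ge0.\tag{1}$$

## 2. Preliminaries

### 2.1. Modelling of the network

The converters are the $n$ nodes of a connected simple graph with incidence matrix $\mathcal B$. We use the averaged model of Baldivieso-Monasterios et al. (2021) with constant power loads $P_i>0$:
$$\begin{aligned}
L_i\frac{di_i}{dt}&=-r_ii_i-v_i+V^{\rm in}m_i,\\
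C_i\frac{dv_i}{dt}&=i_i-\frac{P_i}{v_i}-(\mathcal B^\top i_{\mathcal E})_i,\\
L_e\frac{di_e}{dt}&=-r_ei_e+(\mathcal Bv)_e.
\end{aligned}\tag{2}$$
Here $m_i\in[0,1]$ is the duty ratio and $i_{\mathcal E}$ collects the line currents. The line $e=\{i,j\}$ has inductance $L_e\ge0$ and conductance $Y_{ij}=1/r_e$. No time-scale separation is assumed.

The Laplacian is given by $(\mathcal Lv)_i=\sum_jY_{ij}(v_i-v_j)$, and $\mathcal L_0$ is the Laplacian of the same graph with unit conductances. For a nonempty proper subset $S$ of the nodes, the principal submatrix $\mathcal L_S$ is positive definite and has an entrywise nonnegative inverse.

### 2.2. Constraints and control objective

Fix a band $0<V_-<V_+$ of width $b=V_+-V_-$ and a current limit $I$. We assume throughout that $V^{\rm in}\ge V_++r_iI$ for all $i$.

**Definition 1.** A constant load vector $P$ is *sustainable* if some initial state and some duty-ratio signals give a solution of (2) with $v_i(t)\in[V_-,V_+]$ and $i_i(t)\in[0,I]$ for all $i$ and all $t\ge0$.

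**Assumption 1 (Loads).** The loads are independent and identically distributed in $[P_{\min},P_{\max}]$. Here $P_{\min}>0$, $P_{\max}$ is the essential supremum, and the mean satisfies $\bar P<P_{\max}$. The network is chosen independently of the loads.

We write $D=P_{\max}-P_{\min}$ and let $p_{\rm fail}$ be the probability that $P$ is not sustainable.

**Assumption 2 (Aggregate reserve, local overload).** $\bar P<V_-I$ and $V_+I<P_{\max}$.

The rated power in Baldivieso-Monasterios et al. (2021) is $V_-I$, so the first inequality is their aggregate condition, in the mean and with a margin. The second says that a converter may need help at every admissible voltage.

Sustainability reduces to a static problem. The order argument below is standard for constant power loads; see Matveev et al. (2020).

**Proposition 1 (Static reduction).** *The vector $P$ is sustainable if and only if there exists $v$ with*
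$$\mathcal Lv+P/v\le I,\qquad V_-\le v\le V_+.\tag{3}$$
*In that case, (2) has an admissible equilibrium at which every node satisfies $v_i=V_+$ or $i_i=I$.*

*Proof.* Along an admissible solution, the voltages are bounded, and hence so are the line currents. Average the last two equations of (2) over $[0,T]$, and let $T\to\infty$ along a sequence for which the mean voltage converges. The derivative terms vanish. By Jensen's inequality for $1/v_i$, the limit satisfies (3).

Conversely, the solution set of (3) is compact. It is closed under entrywise maxima because the off-diagonal entries of $\mathcal L$ are nonpositive. It therefore has a greatest element $v$. If $v_i<V_+$, the $i$th current inequality is an equality, since otherwise $v_i$ could be increased. If $v_i=V_+$, then $(\mathcal Lv)_i\ge0$. In both cases $i_i=(\mathcal Lv)_i+P_i/v_i$ lies in $[0,I]$. The duty ratios $m_i=(v_i+r_ii_i)/V^{\rm in}\in[0,1]$ give the equilibrium. ∎

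When $V_+$ is the nominal voltage, each node of this equilibrium is as close to nominal as its current limit and its neighbours allow. This is the target of the local steady-state problems in Baldivieso-Monasterios et al. (2021).

**Remark 1.** With resistive lines and ideal current loops, a margin in (3) also gives an invariant set. Suppose that (3) has a solution $v^\circ\le V_+-I/k_d$ for some $k_d>0$. Under the decentralised law $i_i=\min\{I,k_d(V_+-v_i)\}$, the vector field does not point outwards on any face of the box $\{v^\circ\le v\le V_+\}$.

## 3. Interconnection analysis

In this section, we give two obstructions to (3) and one way of solving it. We then use them to estimate $p_{\rm fail}$ on an arbitrary graph.

### 3.1. Obstructions

Define the resistances
$$\tau(S)=\max_{i\in S}(\mathcal L_S^{-1}\mathbf 1)_i,\qquad \tau_k=\max_{1\le|S|\le k}\tau(S)\quad(1\le k<n).$$
Thus $\tau(S)$ is the largest voltage drop when each node of $S$ draws a unit current and all other nodes are held at a common voltage. For $p>V_+I$, put
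$$\Theta(p)=\int_{V_-}^{V_+}\frac{ds}{p/s-I}=\frac p{I^2}\ln\frac{p-V_-I}{p-V_+I}-\frac bI .$$

**Lemma 1 (Overloaded clusters).** *If $P$ is sustainable and $P_i\ge p>V_+I$ on a proper subset $S$, then $\tau(S)\le\Theta(p)$.*

*Proof.* Let $v$ solve (3). The function $\Psi(x)=\int_{V_-}^x(p/s-I)^{-1}ds$ is increasing and convex on the band. Hence, for $i\in S$,
$$(\mathcal L\Psi(v))_i\le\Psi'(v_i)(\mathcal Lv)_i\le-1.$$
The vector $z=\Theta(p)-\Psi(v)$ has entries in $[0,\Theta(p)]$, so $\mathcal L_Sz_S\ge(\mathcal Lz)_S\ge\mathbf 1$. Therefore $\mathcal L_S^{-1}\mathbf 1\le z_S\le\Theta(p)$. ∎

The second obstruction comes from the negative incremental conductance of the loads. A weakly attached cluster must be self-sufficient in a weighted sense, however low $V_-$ is.

**Lemma 2 (Weak clusters).** *Suppose that $\lambda_{\min}(\mathcal L_S)\le P_{\min}/V_+^2$. There is a probability vector $\varphi$ supported in $S$, depending only on $\mathcal L_S$, such that every sustainable $P\ge P_{\min}$ satisfies $\varphi^\top P\le V_+I$.*

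*Proof.* By the Perron–Frobenius theorem, $\lambda=\lambda_{\min}(\mathcal L_S)$ has a nonnegative eigenvector $\varphi$. Normalise it to have sum one and extend it by zero, so that $\mathcal L\varphi\le\lambda\varphi$.

Let $v$ solve (3) and set $u=V_+-v\ge0$. Since $1/v\ge1/V_++u/V_+^2$,
$$\lambda\varphi^\top u\ge\varphi^\top\mathcal Lu\ge\frac{\varphi^\top P}{V_+}-I+\frac{P_{\min}}{V_+^2}\varphi^\top u .$$
The bound on $\lambda$ gives the claim. ∎

### 3.2. Failure probability on an arbitrary graph

For $\gamma>0$, the matrix $R_\gamma=\gamma(\gamma\,\mathrm{Id}+\mathcal L)^{-1}$ is symmetric and nonnegative, and its rows sum to one.

**Lemma 3 (Load averaging).** *Let $U\in[V_-,V_+)$ satisfy $\nu:=UI-\bar P>0$, and let $\gamma=2\nu/(U(V_+-U))$. If $\|R_\gamma(P-\bar P)\|_\infty\le\nu$, then $P$ is sustainable.*

*Proof.* Put $\zeta=P-\bar P$ and $v=\tfrac12(V_++U)-R_\gamma\zeta/(\gamma U)$. Then $U\le v\le V_+$. Since $\mathcal LR_\gamma=\gamma(\mathrm{Id}-R_\gamma)$,
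$$\mathcal Lv+\frac Pv\le\frac{R_\gamma\zeta-\zeta+P}{U}\le\frac{\nu+\bar P}{U}=I,$$
so Proposition 1 applies. ∎

**Theorem 1 (Arbitrary topology).** *Suppose Assumptions 1 and 2 hold, and let $1\le k<n$.*

*i) If $\tau_k>\Theta(p)$ for some $p\in(V_+I,P_{\max}]$, then $p_{\rm fail}\ge\Pr(P_1\ge p)^k$.*

*ii) If $\tau_k\le bV_-/(4D)$, then $p_{\rm fail}\le2n\exp\big(-k(V_-I-\bar P)^2/(2D^2)\big)$.*

*Proof.* Part i) follows by applying Lemma 1 to a set that attains $\tau_k$.

For ii), take $U=V_-$ in Lemma 3, so that $\gamma=2\nu/(bV_-)$. Fix a node $i$, and let $\omega=R_\gamma e_i$ and $S=\{j:\omega_j>1/k\}$. Then $|S|<k$. We have $\mathcal L\omega\le\gamma e_i$, and $\omega-1/k\le0$ outside $S$. If $S$ is nonempty, it follows that $\mathcal L_S(\omega-1/k)_S\le\gamma(e_i)_S$. Multiplying by $\mathbf 1^\top\mathcal L_S^{-1}$ gives
$$\sum_j(\omega_j-1/k)_+\le\gamma\tau_k\le\frac{\nu}{2D},$$
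which also holds if $S$ is empty.

Write $\omega=(\omega-1/k)_++\min\{\omega,1/k\}$. The first part contributes at most $\nu/2$ to $|\omega^\top(P-\bar P)|$. The second part has squared norm at most $1/k$. By (1), its contribution exceeds $\nu/2$ with probability at most $2\exp(-k\nu^2/(2D^2))$. A union bound over $i$ and Lemma 3 complete the proof. ∎

Neither resistance threshold depends on the network. To achieve $p_{\rm fail}\le e^{-s}$ with $s\ge\ln n$, it is therefore necessary and sufficient, up to constants, that clusters of order $s$ nodes have bounded resistance.

## 4. Optimal network topologies

We now ask which topologies need the least conductance. Both lower bounds locate a rare unfavourable region, as in the Lifshitz-tail argument for disordered media. All limits are taken as $n\to\infty$, with the band and the load distribution fixed.

### 4.1. Planar networks

In this subsection the current limit may depend on $n$, and $\rho=V_+I-\bar P$ denotes the mean reserve per converter.

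We use two published results on planar graphs of degree at most $\Delta$. First, the $j$th smallest eigenvalue of $\mathcal L_0$ is $O(\Delta j/n)$ (Kelner et al., 2011, Theorem 1.2). Second, for $m\le n/2$ there are $m$ disjointly supported vectors whose degree-normalised Rayleigh quotients are at most an absolute constant times the $2m$th eigenvalue of the normalised Laplacian (Lee et al., 2014, Section 3.4). Together, they give nonzero vectors $\psi_1,\dots,\psi_m$ with disjoint supports and
$$\psi_j^\top\mathcal L_0\psi_j\le K_\Delta\frac mn|\psi_j|^2,\tag{4}$$
where $K_\Delta$ depends only on $\Delta$.

**Theorem 2 (Planar networks).** *Suppose Assumption 1 holds. Fix $\Delta$ and $\rho_0\in(0,P_{\max}-\bar P)$, and let $n^{-1/5}\le\rho/\rho_0\le1$. There are constants $c_1,c_2>0$, independent of $n$ and $\rho$, with the following properties.*

*i) On planar networks of degree at most $\Delta$ with all $Y_{ij}\le c_1\rho^{-2}\ln n$, we have $p_{\rm fail}\to1$.*

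*ii) On the $\sqrt n\times\sqrt n$ grid with common line conductance $Y\ge c_2\rho^{-2}\ln n$, we have $p_{\rm fail}\le2/n$ for large $n$.*

*Proof.* i) Choose $\kappa>1$ with $\bar P+\kappa\rho_0<P_{\max}$, and put
$$p_0=\Pr(P_1\ge\bar P+\kappa\rho_0)>0,\qquad t=\frac{\rho}{\rho_0},\qquad k=\Big\lfloor\frac{p_0\ln n}{10t^2}\Big\rfloor .$$
Then $k\to\infty$ and $k=o(n)$. Apply (4) with $m=\lceil2n/k\rceil$. Fewer than $n/k$ of the supports have more than $k$ nodes. Hence there are at least $n/k$ disjoint sets $S$ with
$$|S|\le k,\qquad\lambda_{\min}(\mathcal L_S)\le\frac{3K_\Delta}k\max Y_{ij}.$$
If $c_1$ is small enough, Lemma 2 applies to each of them. For each such $S$, the event $\mathcal A_S=\{\varphi^\top P>\bar P+\rho\}$ implies failure.

To estimate its probability, let $Q$ make the loads in $S$ independent, each with density
$$1-t+\frac t{p_0}\mathbf 1\{P_i\ge\bar P+\kappa\rho_0\}$$
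relative to the original law. Under $Q$, the mean of $\varphi^\top P$ is at least $\bar P+\kappa\rho$. Since $\varphi^\top P\le\bar P+D$, this gives $Q(\mathcal A_S)\ge(\kappa-1)\rho/D$.

Each density has second moment $1+t^2(1/p_0-1)\le e^{t^2/p_0}$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal A_S)\ge Q(\mathcal A_S)^2e^{-kt^2/p_0}\ge\frac{t^2n^{-1/10}}K .$$
The events $\mathcal A_S$ are independent, and their probabilities sum to at least
$$\frac{t^4n^{9/10}}{K\ln n}\ge \frac{n^{1/10}}{K\ln n}\to\infty.$$
Thus one of them occurs with probability tending to one.

ii) Let $\delta=\min\{b/\rho_0,\,V_+/(2P_{\max})\}$ and take $U=V_+-\delta\rho$ in Lemma 3. Since $I\le P_{\max}/V_+$, we have $\rho/2\le\nu\le\rho$ and $\gamma\le2/(\delta V_-)$.

The grid Laplacian has an orthonormal basis of cosine eigenvectors whose squared entries are at most $4/n$. For $0\le j,l<\sqrt n$, the eigenvalues are
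$$4Y\Big(\sin^2\frac{\pi j}{2\sqrt n}+\sin^2\frac{\pi l}{2\sqrt n}\Big)\ge\frac{4Y(j^2+l^2)}n .$$
Using $(1+x+y)^2\ge(1+x)(1+y)$ for $x,y\ge0$, we obtain
$$|R_\gamma e_i|^2\le\frac4n\Big(\sum_{j\ge0}\frac1{1+4Yj^2/(\gamma n)}\Big)^2\le\frac4n\Big(1+\frac\pi4\sqrt{\frac{\gamma n}Y}\Big)^2\le\frac8n+\frac{5\gamma}Y .$$
For large $c_2$ and $n$, this is at most $\rho^2/(4D^2\ln n)$. By (1), each entry of $R_\gamma(P-\bar P)$ then exceeds $\rho/2$ in modulus with probability at most $2/n^2$. A union bound and Lemma 3 give the claim. ∎

In this range, halving the reserve of an optimal planar network costs, up to constants, a fourfold increase in conductance.

### 4.2. Networks of bounded degree

Fix $\Delta\ge3$ and put
$$q=\Delta-1,\qquad h=(q-1)\ln q,\qquad\alpha=\ln q+1-\frac1q,\qquad\beta=\ln q+q-1 .$$
The function $(s-1)\ln s$ is convex, and its tangent at $s=q$ is $\alpha s-\beta$. Consequently,
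$$(x-y)\ln\frac xy\ge\alpha x-\beta y\quad(x,y>0),\qquad\text{and}\qquad q\alpha-\beta=h.\tag{5}$$
Both halves of the main result rest on (5).

#### 4.2.1. Resistance of balls

The next lemma shows that no allocation of conductance gives a ball much less resistance than it has in the uniform tree. It is a continuous-time counterpart of the exit-time bounds of Virág (2000). The proof follows the idea of comparing the speed and the entropy of a random walk; see also Gouëzel et al. (2015).

**Lemma 4 (Resistance of balls).** *Suppose that all degrees are at most $\Delta$ and that $\mathcal L_{ii}\le\Delta Y$ for all $i$. Let $\ell\ge1$ be an integer, and suppose that the set $S$ of nodes at graph distance less than $\ell$ from a node $o$ is proper. Then $T=Y\tau(S)$ satisfies*
$$\ell\le(q-1)(T+3)+2\ln(1+T).$$

*Proof.* By scaling, take $Y=1$. Let $g=\mathcal L_S^{-1}e_o$, extended by zero, so that $g\ge0$ and $\sum_ig_i\le T$. Put $f=g+q^{-\ell}$. The vector $\ln(q^\ell f)$ vanishes outside $S$, so
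$$\sum_{\{i,j\}}Y_{ij}(f_i-f_j)\ln\frac{f_i}{f_j}=\ln(q^\ell f)^\top\mathcal Lg=\ln(1+q^\ell g_o)\le\ell\ln q+\ln(1+T).$$

Every term on the left is nonnegative. Keep only the lines from a node $i$ at distance $d$ to a node $j$ at distance $d+1$, for $0\le d<\ell$. For each $d$, summing $\mathcal Lg$ over the ball of radius $d$ shows that $\sum Y_{ij}(f_i-f_j)=1$ over these lines.

The ball of radius $\ell$ has at most $3q^\ell$ nodes. Hence $\sum Y_{ij}(f_i+f_j)\le\Delta(T+3)$ over all the lines kept. Now apply (5), writing
$$\alpha x-\beta y=\Big(\ln q+\frac{q^2-1}{2q}\Big)(x-y)-\frac{(q-1)^2}{2q}(x+y).$$
The terms $\ell\ln q$ cancel, leaving
$$\frac{q^2-1}{2q}\,\ell\le\frac{(q-1)^2(q+1)}{2q}(T+3)+\ln(1+T).$$
Since $2q/(q^2-1)\le2$, the lemma follows. ∎

#### 4.2.2. Confinement of voltage drops

The matching networks are locally tree-like expanders.

**Assumption 3 (Expander topology).** The graphs are $\Delta$-regular, and there is a constant $\mu>0$ such that:

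i) the second smallest eigenvalue of $\mathcal L_0$ is at least $\mu$;

ii) every connected set of at most $\mu\ln n$ nodes induces at most one cycle.

A uniformly random $\Delta$-regular graph satisfies Assumption 3 with probability tending to one. Its spectral gap is at least $\Delta-2\sqrt{\Delta-1}-o(1)$ (Friedman, 2008), and each ball of radius $\lfloor\frac15\log_qn\rfloor$ contains at most one cycle (Lubetzky and Sly, 2010, Lemma 2.1).

**Lemma 5 (Confinement).** *Suppose Assumptions 1–3 hold. There is a sequence $M_n=O(\sqrt{\ln\ln n})$ such that, with probability tending to one, some $w\ge0$ satisfies*
$$\mathcal L_0w\ge P/V_--I$$
*and every connected component of $\{i:w_i>M_n\}$ has at most $\mu\ln n$ nodes.*

*Proof.* Put $\gamma=1/\ln n\le1$, $G=(\gamma\,\mathrm{Id}+\mathcal L_0)^{-1}$ and $\zeta=(P-\bar P)/V_-$. The matrix $G$ is symmetric and nonnegative, with row sums $1/\gamma$ and $G_{ii}\ge1/(\Delta+1)$. Splitting $\mathbf 1_S$ into its components along and orthogonal to $\mathbf 1$ gives
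$$|G^m\mathbf 1_S|^2\le\frac{|S|^2}{n\gamma^{2m}}+\frac{|S|}{\mu^{2m}}\le K|S|\qquad(m=1,2,\ \ |S|\le\mu\ln n).\tag{6}$$

By (1) and (6), $\Pr((G\zeta)_i\le-s)\le e^{-s^2/K}$. Let $M$ be a sufficiently large constant multiple of $\sqrt{\ln\ln n}$. Integrating this tail bound shows that $z=(-G\zeta-M)_+$ satisfies $\mathbb Ez_i\le\gamma$ for all $i$. Define
$$w=G\zeta+M+(\Delta+1)Gz .$$
Then
$$w\ge G\zeta+M+z\ge0,\qquad(\gamma\,\mathrm{Id}+\mathcal L_0)w\ge\zeta,\qquad\mathbb Ew_i\le M+\Delta+1 .$$

Changing $P_j$ changes $\mathbf 1_S^\top w$ by at most the $j$th entry of $(D/V_-)(G+(\Delta+1)G^2)\mathbf 1_S$. Thus (1) and (6) give, for $|S|\le\mu\ln n$,
$$\Pr\big(\mathbf 1_S^\top w\ge|S|(M+\Delta+1+s)\big)\le e^{-s^2|S|/K}.\tag{7}$$

First apply (7) to singletons. With probability tending to one, $\max_iw_i=O(\sqrt{\ln n})$. For large $n$, this implies $\gamma w\le I-\bar P/V_-$, and therefore
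$$\mathcal L_0w\ge\zeta-\gamma w\ge P/V_--I.$$

Next let $k=\lfloor\mu\ln n\rfloor$. There are at most $n\Delta^{2k}$ connected sets of size $k$, because each is traced by a walk around a spanning tree. Apply (7) to them with $s=M$. Since $n\Delta^{2k}e^{-M^2k/K}\to0$, with probability tending to one none of them lies in $\{w>2M+\Delta+1\}$. Take $M_n=2M+\Delta+1$. ∎

#### 4.2.3. The sharp threshold

We can now prove the main result.

**Theorem 3 (Sharp conductance threshold).** *Suppose Assumptions 1 and 2 hold. Fix $\Delta\ge3$ and $\varepsilon\in(0,1)$, and let*
$$Y_n=\frac{\ln\ln n}{(\Delta-2)\ln(\Delta-1)\,\Theta(P_{\max})}.$$

*i) On any sequence of networks of degree at most $\Delta$ with $\mathcal L_{ii}\le(1-\varepsilon)\Delta Y_n$ for all $i$, we have $p_{\rm fail}\to1$. In particular, this holds if all $Y_{ij}\le(1-\varepsilon)Y_n$.*

*ii) On networks satisfying Assumption 3 with common line conductance $Y\ge(1+\varepsilon)Y_n$, we have $p_{\rm fail}\to0$.*

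*Proof.* Write $\Theta=\Theta(P_{\max})$, so that $Y_n=\ln\ln n/(h\Theta)$.

i) Let $\ell=\lfloor(1-\varepsilon/2)\ln\ln n/\ln q\rfloor$, and apply Lemma 4 with $Y=(1-\varepsilon)Y_n$. Every ball $S$ of radius $\ell-1$ satisfies
$$\tau(S)\ge(1-o(1))\frac{\ell}{(q-1)Y}=(1-o(1))\frac{1-\varepsilon/2}{1-\varepsilon}\,\Theta .$$
By continuity, there is a fixed $p\in(V_+I,P_{\max})$ such that $\tau(S)>\Theta(p)$ for large $n$.

Each ball has at most $3(\ln n)^{1-\varepsilon/2}$ nodes. All its loads are therefore at least $p$ with probability $n^{-o(1)}$. A greedy choice gives at least $n/(3q^{2\ell})\ge n/(3\ln^2n)$ disjoint balls. By independence, with probability tending to one, some ball has all its loads at least $p$. Lemma 1 then implies failure.

ii) We work on the event of Lemma 5 and proceed in four steps.

*Step 1: a candidate voltage drop.* For $s\ge0$, define
$$a_i(s)=\frac{P_i}{\max\{V_+-s,V_-\}}-I,\qquad a(s)=\frac{P_{\max}}{\max\{V_+-s,V_-\}}-I .$$
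The function $a$ is Lipschitz. By Assumption 2, it is bounded above and below by positive constants.

Consider the vectors $u$ with $0\le u\le w/Y$ and $Y(\mathcal L_0u)_i\ge a_i(u_i)$ for all $i$. They form a compact set that contains $w/Y$. Choose $u$ in this set to minimise $\sum_iu_i$. Then
$$Y(\mathcal L_0u)_i=a_i(u_i)\le a(u_i)\qquad\text{whenever }u_i>0,\tag{8}$$
since otherwise $u_i$ could be decreased. It suffices to prove $u\le b$, because $v=V_+-u$ then solves (3).

*Step 2: an energy bound on one component.* Put $s_0=M_n/Y$, which tends to zero. Let $S$ be a connected component of $\{u>s_0\}$. This set lies in $\{w>M_n\}$, so $|S|\le\mu\ln n$.

Let $\tilde u$ equal $u$ on $S$ and $s_0$ elsewhere. Neighbours of $S$ outside $S$ have $u_j\le s_0$. Hence (8) gives $Y(\mathcal L_0\tilde u)_i\le a(\tilde u_i)$ on $S$.

Fix $\theta$ with $h/(1+\varepsilon)<\theta<h$, and define
$$F_i=\exp\Big(\theta Y\int_{s_0}^{\tilde u_i}\frac{ds}{a(s)}\Big),\qquad f_i=a(\tilde u_i)F_i,\qquad E_{ij}=\theta Y(\tilde u_i-\tilde u_j)(F_i-F_j)\ge0 .$$
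The vector $F-1$ is nonnegative and supported in $S$. Therefore
$$\sum_{\{i,j\}}E_{ij}=\theta Y(F-1)^\top\mathcal L_0\tilde u\le\theta\sum_{i\in S}f_i .\tag{9}$$

*Step 3: a lower bound on each line.* By the mean value theorem, $\theta Y(\tilde u_i-\tilde u_j)=\bar a\ln(F_i/F_j)$, where $\bar a$ is the value of $a$ at a point between $\tilde u_i$ and $\tilde u_j$. Let $F^+$ and $F^-$ be the larger and the smaller of $F_i$ and $F_j$. By (5) and the Lipschitz property of $a$,
$$E_{ij}\ge\bar a(\alpha F_i-\beta F_j)\ge\alpha f_i-\beta f_j-K|\tilde u_i-\tilde u_j|F^+ .$$
The voltage difference across the line need not be small, but the error term is controlled by $E_{ij}$ itself:
$$\theta Y|\tilde u_i-\tilde u_j|F^+=E_{ij}+\bar aF^-\ln\frac{F^+}{F^-}\le E_{ij}+\bar aF^+\le E_{ij}+K(f_i+f_j).$$
Thus, with $\eta=K/Y\to0$, either orientation $i\to j$ of the line satisfies
$$(1+\eta)E_{ij}\ge(\alpha-\eta)f_i-(\beta+\eta)f_j .\tag{10}$$

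*Step 4: summation.* By Assumption 3, $S$ induces at most one cycle. If it induces a tree, orient the tree away from a root. Otherwise, orient the cycle cyclically and all other lines away from it. In both cases, orient the lines leaving $S$ outwards.

Every node of $S$ now has at most one incoming line and at least $q$ outgoing lines. At most $\Delta|S|$ lines end outside $S$, where $f_j=a(s_0)\le K$. Summing (10), and using (9) and $q\alpha-\beta=h$, gives
$$(1+\eta)\theta\sum_{i\in S}f_i\ge(h-\Delta\eta)\sum_{i\in S}f_i-K|S| .$$
Since $\theta<h$, we obtain $\sum_{i\in S}f_i\le K|S|$ for large $n$. Hence $F_i\le K\ln n$ on $S$, that is,
$$\int_{s_0}^{u_i}\frac{ds}{a(s)}\le\frac{\ln\ln n+K}{\theta Y}\le\Big(\frac h{\theta(1+\varepsilon)}+o(1)\Big)\Theta .$$
Here $h/(\theta(1+\varepsilon))<1$, whereas $\int_{s_0}^bds/a(s)\to\Theta$. All constants are uniform in $S$. For large $n$, it follows that $u_i<b$ on every component. At the remaining nodes, $u_i\le s_0<b$. ∎

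**Remark 2.** For unit capacitances, Lemma 2 of Baldivieso-Monasterios et al. (2021) estimates the limiting distance of $v$ from $\ker\mathcal L$ by $B_u\sum_i\lambda_i^{-1}$. The sum is over nonzero Laplacian eigenvalues, and $B_u$ bounds the Euclidean norm of the net injections. At degree $\Delta$ and conductance $Y$, the sum is at least of order $n/Y$. Under Assumption 2, a fixed fraction of the nodes must import current, so $B_u$ is at least of order $\sqrt n$. That estimate can therefore certify a bounded voltage spread only if $Y$ is at least of order $n^{3/2}$. For constant independent loads, Theorem 3 shows that the conductance actually required is of order $\ln\ln n$ on the best topologies, and that no controller can reduce it further.

## 5. Examples

The following examples are direct calculations. Take the band $[532,588]$ V, which is $560$ V $\pm5\%$, and $I=80$ A. Let each load be $10$ kW or $60$ kW with equal probability. Then $\bar P=35$ kW, $V_-I=42.56$ kW and $V_+I=47.04$ kW, so Assumption 2 holds. Moreover, $\Theta(P_{\max})\approx2.083\ \Omega$.

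**Example 1 (A short feeder).** Suppose that a network contains a radial feeder with $10$ S lines. Its last $k$ nodes have $\tau(S)=k(k+1)/20\ \Omega$, which equals $2.1\ \Omega$ for $k=6$. By Lemma 1, any feeder with at least six nodes forces $p_{\rm fail}\ge1/64$, however much reserve the rest of the network holds. The obstruction is thus present at small sizes.

**Example 2 (The degree bound is needed).** Consider a star with common conductance $Y\ge2D/(bV_-)$, which is about $3.4$ S for these data. Let $\hat P$ be the average of the $n$ loads. Put the hub at the midpoint $V_m$ of the band, and leaf $i$ at $V_m-(P_i-\hat P)/(YV_-)$. All voltages lie in the band, and $\mathcal Lv=-(P-\hat P)/V_-$. Hence (3) holds whenever $\hat P\le V_-I$. On a star, the aggregate condition is sufficient at a conductance independent of $n$.

In the simulation of Baldivieso-Monasterios et al. (2021), the largest reported load is $1.14\times39$ kW. At $560$ V it draws about $79$ A, against a limit of $160.9$ A. That study therefore lies outside the overload regime of Assumption 2, and our results are consistent with it.

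## 6. Conclusions

In this paper, we have quantified how far current-limited buck converters can support one another under independent constant power loads. At bounded degree, an aggregate reserve does not give a size-independent voltage guarantee once local overloads are possible, whatever the controller. The least sufficient line conductance grows like $\ln\ln n$ with an explicit constant, and random regular networks attain it. Planar networks of bounded degree require order $\rho^{-2}\ln n$ in the stated range of reserves, which the square grid attains. The leading constant for planar networks, and the case of correlated or time-varying loads, remain open.
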